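# Sharp Dimension Thresholds for Generic Optimistic and Pessimistic Bilevel Programs with a Jointly Convex Lower Level

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider bilevel programs whose lower-level data are jointly convex in $n$ leader variables and $m$ follower variables, and we add a linear term to the follower's cost. We assume the lower-level Slater condition and nonempty bounded lower-level solution sets. For almost every linear term, these sets have dimension less than $n/2$ for all leader decisions simultaneously. In particular, the solution map is single valued and continuous if $n\le2$. Suppose also that the leader has a continuous objective and chooses from a closed convex set with interior points, without coupling constraints. If $n\le4$ or $m=1$, then for almost every linear term the optimistic and pessimistic values agree, and every local pessimistic solution is a local optimistic solution. Both thresholds are exact. For $n\ge3$ we construct a problem in which no small linear term restores inner semicontinuity. For $n\ge5$ and $m\ge2$ we construct one in which no small linear term closes the gap between the two values.

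**Keywords** Bilevel programming problem · Inner semicontinuity · Pessimistic solution · Morse–Sard theorem · Convexifactor

**Mathematics Subject Classification** 90C26 · 90C31 · 90C46 · 28A78

## 1 Introduction

A bilevel program is ambiguous when the follower has several optimal responses to one decision of the leader. The optimistic formulation selects the response that is best for the leader, and the pessimistic formulation selects the worst [1]. Their optimality conditions have been developed separately, for instance by Dempe, Dutta, and Mordukhovich [2] and by Dempe, Mordukhovich, and Zemkoho [3].

Kohli [4] treated lower-level data that are jointly convex in the variables of both players, using convexifactors and an Abadie constraint qualification. The main theorem of [4] is confined to the optimistic formulation. Its part (a) assumes that the lower-level solution map is inner semicompact, while its sharper part (b) assumes inner semicontinuity. We ask how far these restrictions can be removed. Does inner semicontinuity hold for almost every linear perturbation of the follower's cost? Do results for the optimistic problem then cover the pessimistic problem as well?

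For a single convex program, almost every linear perturbation has at most one minimizer; see Anderson and Klee [5] and Drusvyatskiy and Lewis [6]. In a bilevel program, one perturbation must serve a continuum of lower-level problems, and the leader is free to choose an exceptional one. Bolte, Le, Pauwels, and Vaiter [7] and Jiang, He, Hong, and Zhang [8] have shown that small perturbations cannot in general enforce standard regularity conditions at every leader decision. On the positive side, von Stengel and Zamir [9] proved that the lowest and highest leader payoffs coincide in generic bimatrix games.

Our aim is to answer both questions for jointly convex data. Let the leader have $n$ variables and the follower $m$. Under the standing assumptions of Sect. 3, we prove the following.

1. The perturbations for which some solution set has dimension at least $r$ form a set of zero $(m-r+n/2)$-dimensional Hausdorff measure. The resulting bound on their Hausdorff dimension is sharp.
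2. Inner semicontinuity at all points is guaranteed for almost every perturbation **if and only if $n\le2$**.
3. Equality of the optimistic and pessimistic values is guaranteed for almost every perturbation **if and only if $n\le4$ or $m=1$**.

The counterexamples in the last two statements persist under *every* small linear perturbation.

The closest earlier work lies in convex geometry. Larman and Rogers [10] and Pavlica and Zajíček [11] studied the directions of segments and balls that lie on a convex surface and are parallel to a fixed subspace. Pavlica and Zajíček [12], completing a result of Landis, and Pavlica [13] proved Morse–Sard theorems for delta-convex mappings of two variables and of one variable. We regard the case $r=m$, $n\le2$ of the first statement as essentially known from this work. To our knowledge, the general estimate and the threshold in the third statement are new.

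Our upper bound combines Minty's parametrization of monotone sets, used for singular sets by Alberti and Ambrosio [14], with covering and density arguments of the kind used by Federer [15, 3.4.3] and Bates [16]. The counterexamples use singular mappings of the type introduced by Whitney [17] and Kaufman [18].

Section 2 collects the tools, and Sect. 3 states the problem. Section 4 bounds the dimension of the solution sets. Section 5 compares the two formulations and derives optimality conditions. Section 6 shows that the bounds are sharp.

## 2 Tools of Analysis

Norms of vectors are Euclidean, and $\mathbb B(x,\delta)$ is a closed ball. The Lebesgue outer measure of a set $E$ is denoted by $|E|$. For $s>0$, we write $\mathcal H^s$ for Hausdorff measure and

$$\mathcal H^s_\infty(E):=\inf\Big\{\sum_j(\operatorname{diam}E_j)^s : E\subseteq\bigcup_jE_j\Big\}$$

for Hausdorff content. The content is countably subadditive and has the same null sets as $\mathcal H^s$. Dyadic cubes are half-open.

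If $h$ is proper, lower semicontinuous, and convex, then the graph of $\partial h$ is closed and monotone. Monotonicity means that

$$\langle p-\tilde p,z-\tilde z\rangle\ge0\quad\text{whenever }p\in\partial h(z),\ \tilde p\in\partial h(\tilde z).$$

**Definition 2.1** A set-valued map $\psi$ is *inner semicontinuous* at $(x,y)\in\operatorname{gph}\psi$ iff for every sequence $x_k\to x$ there are $y_k\in\psi(x_k)$, for large $k$, with $y_k\to y$.

**Definition 2.2** (See [4]) A closed set $\partial^*F(z)$ is an *upper semiregular convexifactor* of $F$ at $z$ iff

$$\limsup_{t\downarrow0}\frac{F(z+tv)-F(z)}t\le\sup_{\xi\in\partial^*F(z)}\langle\xi,v\rangle\quad\text{for all }v.$$

For a set $S$, we denote by $T(S,z)$ its contingent cone at $z$, by $S^-$ its negative polar cone, and by $\operatorname{cone}S$ the convex cone generated by $S\cup\{0\}$.

## 3 Bilevel Programming Problem

Let $n,m\ge1$, and let $f$ and $g_i$, $i\in I$, be finitely many real-valued convex functions on $\mathbb R^n\times\mathbb R^m$. For $b\in\mathbb R^m$, the lower-level problem is

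$$\min_y\ f(x,y)-\langle b,y\rangle\quad\text{s.t.}\quad g_i(x,y)\le0,\quad i\in I.$$

Its value is $V_b(x)$ and its solution set is $\psi_b(x)$. The lower-level problem of [4] is the case $b=0$.

We assume that the open convex set

$$\Omega:=\{x : \text{there is }y\text{ with }g_i(x,y)<0\text{ for all }i\in I\}$$

is nonempty. For convex data, this Slater condition at $x$ is equivalent to the lower-level regularity used in [4]. Let $h$ equal $f$ where all the constraints $g_i\le0$ hold, and $+\infty$ elsewhere.

**Lemma 3.1**

(i) *If $x\in\Omega$ and $\psi_b(x)\ne\emptyset$, there is $a\in\mathbb R^n$ with $(a,b)\in\partial h(x,y)$ for all $y\in\psi_b(x)$. Conversely, $(a,b)\in\partial h(x,y)$ implies $y\in\psi_b(x)$.*

(ii) *The set $B:=\{b:\psi_b(x)\text{ is nonempty and bounded}\}$ is open and does not depend on $x\in\Omega$.*

(iii) *If $b\in B$, $x_k\to x$ in $\Omega$, and $y_k\in\psi_b(x_k)$, then $(y_k)$ is bounded and its cluster points belong to $\psi_b(x)$.*

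*Proof* The function $V_b$ is convex and is less than $+\infty$ on $\Omega$. Hence it is either identically $-\infty$ on $\Omega$, or it is proper, and continuous and subdifferentiable on $\Omega$.

For (i), take $a\in\partial V_b(x)$. For $y\in\psi_b(x)$ and all $(x',y')$,

$$h(x',y')-\langle b,y'\rangle\ge V_b(x')\ge h(x,y)-\langle b,y\rangle+\langle a,x'-x\rangle .$$

The converse follows by taking $x'=x$ in the subgradient inequality.

For (ii), the domain of the conjugate of $h(x,\cdot)$ is $\{b:V_b(x)>-\infty\}$, which does not depend on $x\in\Omega$. A proper closed convex function has a nonempty bounded set of minimizers exactly when $0$ is interior to the domain of its conjugate [19, Theorem 27.1]. Thus $B$ is the interior of that domain.

For (iii), suppose that $|y_k|\to\infty$ and $y_k/|y_k|\to e$ along a subsequence. Fix $y\in\psi_b(x)$ and $t>0$. The convex combinations of $(x,y)$ and $(x_k,y_k)$ with weight $t/|y_k|$ on the latter converge to $(x,y+te)$. Convexity and lower semicontinuity of $h$ give $y+te\in\psi_b(x)$ for every $t>0$, contrary to boundedness. The assertion on cluster points follows from the continuity of $V_b$. □

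Let $F:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be continuous. Let the leader's feasible set $K\subseteq\Omega$ be closed and convex with nonempty interior. For $b\in B$, the optimistic and pessimistic problems are

$$\text{(OBLPP)}\qquad\min_{x\in K}\varphi_0(x),\qquad\varphi_0(x):=\min_{y\in\psi_b(x)}F(x,y),$$

$$\text{(PBLPP)}\qquad\min_{x\in K}\varphi_p(x),\qquad\varphi_p(x):=\max_{y\in\psi_b(x)}F(x,y).$$

Their *values* are the corresponding infima, which need not be attained.

**Remark 3.1** Unlike [4], we do not let the upper-level constraints depend on $y$. This restriction plays no role in Sect. 4, which concerns only the lower level.

## 4 Regularity of the Solution Map

We begin with a lemma of Morse–Sard type for Lipschitz mappings.

**Lemma 4.1** *Let $n,r\ge1$ and $\rho\ge0$ be integers, and put $d:=\rho+n$ and $s:=\rho+n/2$. Let $U\subset\mathbb R^d$ be compact, and let $\beta=(\beta_1,\beta_2):U\to\mathbb R^\rho\times\mathbb R^r$ with $\beta_1$ Lipschitz. Suppose that there are a constant $c$ and matrices $S(u)$ with $\|S(u)\|\le c$ such that*

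$$\big|\beta_2(v)-\beta_2(u)-S(u)\big(\beta_1(v)-\beta_1(u)\big)\big|\le c|v-u|^2\quad\text{for all }u,v\in U.\tag{1}$$

*Then $\mathcal H^s(\beta(U))=0$.*

*Proof* Write $H:=\mathcal H^s_\infty$. The letter $C$ denotes constants depending only on the dimensions, on $c$, and on the Lipschitz constant of $\beta_1$.

*Step 1: a covering estimate.* Let $Q$ be a dyadic cube of side $\delta\le1$. Let $\nu$ be the number of cubes of a grid of mesh $\delta^2$ in $\mathbb R^\rho$ that meet $\beta_1(U\cap Q)$. Since $\beta_1$ is Lipschitz, $\nu\le C\delta^{-\rho}$. If $u,v\in U\cap Q$ have their $\beta_1$-images in one grid cube, then (1) gives $|\beta(u)-\beta(v)|\le C\delta^2$. As $2s-\rho=d$, we obtain

$$H(\beta(U\cap Q))\le C\nu\delta^{2s}\le C|Q|.\tag{2}$$

Covering by dyadic cubes yields

$$H(\beta(P))\le C|P|\quad\text{for every }P\subseteq U.\tag{3}$$

We shall use the following criterion.

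> $(*)$ Let $P\subseteq U$. If, for almost every $u\in P$, we have $H(\beta(P\cap Q))=o(|Q|)$ as the dyadic cube $Q$ shrinks to $u$, then $H(\beta(P))=0$.

To prove it, fix $\varepsilon>0$. Take the maximal dyadic cubes of side at most one that meet $P$ and satisfy $H(\beta(P\cap Q))\le\varepsilon|Q|$. They are disjoint, lie in a fixed bounded set, and cover almost all of $P$. Sum over these cubes, apply (3) to the remaining null set, and let $\varepsilon\downarrow0$.

*Step 2: the case of a projection.* Assume that $U\subset\mathbb R^\rho\times\mathbb R^n$ and $\beta_1(p,v)=p$. Fix an integer $N\ge2$. Let $Q=Q_1\times Q_2$ be a dyadic cube of side $\delta\le1$ such that

$$|Q\setminus U|\le N^{-n-1}|Q|.\tag{4}$$

Divide $Q_2$ into $N^n$ equal subcubes. Call $p\in Q_1$ *good* if the section $U_p:=\{v\in Q_2:(p,v)\in U\}$ meets all of them.

For any other $p$, we have $|Q_2\setminus U_p|\ge N^{-n}|Q_2|$. By (4) and Fubini's theorem, these $p$ have measure at most $|Q_1|/N$. (If $\rho=0$, the single point $p$ is good.) By (3), the part of $U\cap Q$ above them has an image of content at most $C|Q|/N$.

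Put $\ell:=\delta^2/N$, and let $p$ be good. Any two points of $U_p$ are joined by a chain in $U_p$ with at most $nN$ steps, each of length at most $C\delta/N$. Since $\beta_1$ is constant along the chain, (1) shows that $\beta_2(p,\cdot)$ varies by at most $C\ell$ on $U_p$.

Now let $p,p'$ be good points in one cube of a grid of mesh $\ell$. Choose $v\in U_p$ and $v'\in U_{p'}$ in the same subcube of $Q_2$. By (1),

$$|\beta_2(p,v)-\beta_2(p',v')|\le C\ell+C(\ell+\delta/N)^2\le C\ell .$$

The image of the good part of $U\cap Q$ is therefore covered by at most $C(\delta/\ell)^\rho$ sets of diameter at most $C\ell$. Its content is at most $C\delta^\rho\ell^{n/2}=CN^{-n/2}|Q|$. Altogether,

$$H(\beta(U\cap Q))\le C\big(N^{-1}+N^{-n/2}\big)|Q|.$$

By the Lebesgue density theorem, for almost every $u\in U$ and every $N$, condition (4) holds for all small dyadic cubes containing $u$. Hence $(*)$ gives $H(\beta(U))=0$.

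*Step 3: the general case.* Step 2 covers $\rho=0$, so let $\rho\ge1$. Extend $\beta_1$ to a Lipschitz map on $\mathbb R^d$. By Rademacher's theorem and (3), its points of nondifferentiability may be discarded.

Suppose that $\operatorname{rank}D\beta_1(u)<\rho$. As $Q$ shrinks to $u$, the set $\beta_1(Q)$ lies within distance $o(\delta)$ of a $(\rho-1)$-dimensional disc of radius $C\delta$. The grid cubes counted in (2) then have total volume $o(\delta^\rho)$, so $\nu=o(\delta^{-\rho})$. By (2) and $(*)$, the image of the set of all such $u\in U$ has content zero.

Suppose finally that $\operatorname{rank}D\beta_1(u)=\rho$. There is a coordinate projection $\pi:\mathbb R^d\to\mathbb R^n$ for which $\Phi:=(\beta_1,\pi)$ has an invertible derivative at $u$. Thus, for some integer $j\ge1$, the point $u$ lies in the compact set

$$\{u\in U:\ |\Phi(v)-\Phi(u)|\ge|v-u|/j\ \text{ for all }v\in U\text{ with }|v-u|<1/j\}.$$

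Each of these countably many sets is a finite union of compact sets $P$ of diameter less than $1/j$. On such a set, $\Phi$ is bi-Lipschitz. The map $\beta\circ(\Phi|_P)^{-1}$ satisfies (1) with another constant, and its first component is a projection. Step 2 gives $H(\beta(P))=0$. □

For $1\le r\le m$, define

$$E_r:=\{b\in\mathbb R^m:\ \dim\psi_b(x)\ge r\text{ for some }x\in\Omega\}.$$

**Theorem 4.1** *For the lower-level problem of Sect. 3,*

$$\mathcal H^{\,m-r+n/2}(E_r)=0,\qquad 1\le r\le m.$$

*Consequently, for almost every $b\in B$, we have $\dim\psi_b(x)<n/2$ for all $x\in\Omega$.*

*Proof* Put $\rho:=m-r$ and let $b\in E_r$. For some $x\in\Omega$, the set $\psi_b(x)$ contains a relatively open $r$-dimensional disc. Some $r$ coordinates of $y$ serve as coordinates on this disc. After reordering, write $y=(y^1,y^2)$ and $b=(b^1,b^2)$ in $\mathbb R^\rho\times\mathbb R^r$, with these coordinates in $y^2$.

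The projection of the disc to $\mathbb R^r$ contains a rational point $q$. By Lemma 3.1(i), there are vectors $a$ and $y^1$, a $\rho\times r$ matrix $L$, and an integer $k\ge1$ such that

$$(a,b)\in\partial h(x,\,y^1+Lt,\,q+t)\quad\text{for all }|t|\le1/k,\tag{5}$$

and such that $x,y^1,a,b,L$ all have norm at most $k$.

There are countably many choices of the ordering, $q$, and $k$. Fix one, and let $\Sigma$ be the set of all tuples $(x,y^1,a,b,L)$ satisfying (5) and these bounds. It is compact because $\operatorname{gph}\partial h$ is closed. It suffices to estimate its projection to the variable $b$.

For an element of $\Sigma$, put

$$z:=(x,y^1),\qquad p:=(a,b^1),\qquad u:=z+p\in\mathbb R^{n+\rho}.$$

Take a second element, marked by tildes. Apply monotonicity to (5), with parameter $t$ for the first element and $0$ for the second. This gives

$$\langle p-\tilde p,z-\tilde z\rangle+\big\langle b^2-\tilde b^2+L^\top(b^1-\tilde b^1),\,t\big\rangle\ge0 .$$

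Minimizing over $|t|\le1/k$, we get

$$\big|b^2-\tilde b^2+L^\top(b^1-\tilde b^1)\big|\le k\langle p-\tilde p,z-\tilde z\rangle .$$

Since $|u-\tilde u|^2=|z-\tilde z|^2+|p-\tilde p|^2+2\langle p-\tilde p,z-\tilde z\rangle$, it follows that

$$|b^1-\tilde b^1|\le|u-\tilde u|,\qquad\big|b^2-\tilde b^2+L^\top(b^1-\tilde b^1)\big|\le\frac k2|u-\tilde u|^2 .$$

Hence $b$ is a function $\beta(u)$ of $u$, defined on a compact subset of $\mathbb R^{n+\rho}$. It satisfies the hypotheses of Lemma 4.1 with $S(u):=-L^\top$, where $L$ is taken from any element of $\Sigma$ that gives $u$. This proves the first assertion.

If $r\ge n/2$, the exponent $m-r+n/2$ is at most $m$, so $E_r$ is Lebesgue null. This proves the second assertion. □

**Corollary 4.1** *If $n\le2$, then for almost every $b\in B$ the map $\psi_b$ is single valued and continuous on $\Omega$. In particular, it is inner semicontinuous at every point of its graph over $\Omega$.*

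*Proof* Combine Theorem 4.1 with Lemma 3.1(iii). □

Thus, with at most two leader variables, the hypothesis on the solution map in [4, Theorem 5.1(b)] holds at all lower-level regular solutions for almost every $b\in B$.

## 5 Pessimistic Solutions and Optimality Conditions

When the follower has several responses, the leader may try to obtain a preferred one approximately, by moving to a nearby decision with a unique response. The following lemma describes the responses that can be obtained in this way. It holds in every dimension.

Let $R$ be the union of all segments joining two distinct rational points of $\operatorname{int}K$. It is dense in $K$. For $x\in K$, put

$$\Gamma_b(x):=\bigcap_{\delta>0}\operatorname{cl}\psi_b\big(R\cap\operatorname{int}\mathbb B(x,\delta)\big).$$

**Lemma 5.1** *For almost every $b\in B$, the map $\psi_b$ is single valued on $R$, and for every $x\in K$ the set $\Gamma_b(x)$ is nonempty, compact, and connected, with*

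$$\operatorname{conv}\Gamma_b(x)=\psi_b(x).$$

*Proof* Restrict the data to each of the countably many lines containing a segment of $R$, and apply Theorem 4.1 with one leader variable. Outside a null set of $b\in B$, the map $\psi_b$ is single valued on $R$. By Lemma 3.1(iii), it is then continuous on $R$.

If $U$ is an open ball, then $R\cap U$ is path connected. Indeed, each of its points is joined along its own segment to a rational point of $U\cap\operatorname{int}K$, and any two such rational points are joined by a segment in $R\cap U$. By Lemma 3.1(iii), the sets defining $\Gamma_b(x)$ are bounded for small $\delta$. Thus $\Gamma_b(x)$ is a nested intersection of nonempty compact connected sets, and so has these three properties. Lemma 3.1(iii) also gives $\Gamma_b(x)\subseteq\psi_b(x)$.

We remove a second null set. Fix a rational vector $e\ne0$, a rational number $c$, and an open ball $U$ with rational center and radius. For a $\sigma$-compact set $W\subseteq\Omega$, let

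$$B_W:=\{b\in B:\ \langle e,y\rangle>c\text{ for some }x\in W\text{ and }y\in\psi_b(x)\}.$$

By Lemma 3.1(i), this is a projection of a $\sigma$-compact subset of $\operatorname{gph}\partial h$. Hence

$$Z(e,c,U):=B_{K\cap U}\setminus B_{R\cap U}$$

is a Borel set.

Let $b\in B_{K\cap U}$, with corresponding points $x$ and $y$, and let $b+te\in B$ with $t>0$. For $y'\in\psi_{b+te}(x)$, adding the optimality inequalities for $y$ and $y'$ gives $t\langle e,y'-y\rangle\ge0$. Therefore $\langle e,\cdot\rangle>c$ on all of $\psi_{b+te}(x)$. Approximating $x$ by points of $R\cap U$ and using Lemma 3.1(iii), we obtain $b+te\in B_{R\cap U}$.

It follows that each line parallel to $e$ meets $Z(e,c,U)$ at most once. By Fubini's theorem, this set is null. We remove all these countably many sets.

For a remaining $b$, suppose that $x\in K$ and $y\in\psi_b(x)\setminus\operatorname{conv}\Gamma_b(x)$. By strict separation, there are rational $e$ and $c$ with

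$$\max_{y'\in\Gamma_b(x)}\langle e,y'\rangle<c<\langle e,y\rangle .$$

By compactness, $\langle e,\cdot\rangle<c$ on $\psi_b(R\cap U)$ for a sufficiently small rational ball $U$ containing $x$. Then $b\in Z(e,c,U)$, a contradiction. □

**Theorem 5.1** *Let the lower-level problem and $K$ be as in Sect. 3. For every $b\in B$ outside a null set that does not depend on $F$, the following holds. Suppose that $F$ is continuous and that either*

(a) *$n\le4$ or $m=1$, or*

(b) *$F(x,\cdot)$ is quasiconcave for every $x\in K$.*

*Then $\varphi_0$ is the lower semicontinuous hull of $\varphi_p$ on $K$, and (OBLPP) and (PBLPP) have the same value. Moreover, every local (global) solution $\bar x$ of (PBLPP) is a local (global) solution of (OBLPP), and $F(\bar x,\cdot)$ is constant on $\psi_b(\bar x)$.*

*Proof* Exclude the null sets of Theorem 4.1 and Lemma 5.1, and let $x\in K$.

In case (a), $\psi_b(x)$ is a point or a segment. A connected subset of a segment whose convex hull is the whole segment equals that segment. Hence $\Gamma_b(x)=\psi_b(x)$. In case (b), the minimum of $F(x,\cdot)$ on $\operatorname{conv}\Gamma_b(x)$ is attained on $\Gamma_b(x)$.

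In both cases there is $y\in\Gamma_b(x)$ with $F(x,y)=\varphi_0(x)$. Choose $x_k\in R$ with $x_k\to x$, $\psi_b(x_k)=\{y_k\}$, and $y_k\to y$. Then

$$\varphi_p(x_k)=F(x_k,y_k)\to\varphi_0(x).$$

On the other hand, $\varphi_0\le\varphi_p$, and $\varphi_0$ is lower semicontinuous by Lemma 3.1(iii). This proves the assertions on the hull and on the values.

If $\varphi_p\ge\varphi_p(\bar x)$ on $K\cap U$ for an open set $U\ni\bar x$, the same approximation gives

$$\varphi_0(x)\ge\varphi_p(\bar x)\ge\varphi_0(\bar x)\quad\text{for all }x\in K\cap U.$$

Thus $\bar x$ minimizes $\varphi_0$ on $K\cap U$. Taking $x=\bar x$ gives $\varphi_0(\bar x)=\varphi_p(\bar x)$, so $F(\bar x,\cdot)$ is constant on $\psi_b(\bar x)$. □

Necessary conditions for the optimistic problem now pass to the pessimistic one. We record the version in terms of convexifactors.

**Corollary 5.1** *In the situation of Theorem 5.1, let $\bar x\in\operatorname{int}K$ be a local solution of (PBLPP), and let $\bar z=(\bar x,\bar y)$ with any $\bar y\in\psi_b(\bar x)$. Assume that $F$ is locally Lipschitz and has an upper semiregular convexifactor $\partial^*F(\bar z)$. Put*

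$$\mathcal A:=\big(\partial f(\bar z)-\partial V_b(\bar x)\times\{b\}\big)\cup\bigcup_{i:\,g_i(\bar z)=0}\partial g_i(\bar z).$$

*If the Abadie qualification $\mathcal A^-\subseteq T(\operatorname{gph}\psi_b,\bar z)$ holds, then*

$$0\in\operatorname{cl}\big(\operatorname{conv}\partial^*F(\bar z)+\operatorname{cone}\mathcal A\big).$$

*Proof* By Theorem 5.1, $\bar z$ minimizes $F$ locally on $\operatorname{gph}\psi_b$. Since $F$ is locally Lipschitz, its upper Dini derivative is nonnegative on the contingent cone, and hence on $\mathcal A^-$. If the inclusion failed, strict separation would give $v\in\mathcal A^-$ with $\sup_{\xi\in\partial^*F(\bar z)}\langle\xi,v\rangle<0$. This contradicts Definition 2.2. □

**Remark 5.1** After its first sentence, this proof follows the idea of [4, Theorem 5.1]. Our formula differs from the one printed there: separation gives the cone with a plus sign and with all multipliers inside the closure.

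## 6 Sharpness of the Dimension Bounds

The next lemma is a version, with Lipschitz derivative, of Kaufman's construction [18]. We claim no novelty for it and include the proof for completeness.

**Lemma 6.1** *Let $n,r\ge1$ and $\varepsilon>0$. There are a compact set $A\subset\mathbb B(0,1)\subset\mathbb R^n$ and a bounded map $\gamma:\mathbb R^n\to\mathbb R^r$ with Lipschitz derivative such that:*

(i) *$\operatorname{rank}D\gamma\le1$ everywhere, and $D\gamma=0$ on $A$;*

(ii) *$\gamma$ is nonconstant on every nonempty relatively open subset of $A$;*

(iii) *$\gamma(A)=[-1,1]^r$ if $n>2r$, and $\gamma(A)$ has Hausdorff dimension greater than $n/2-\varepsilon$ if $n\le2r$.*

*Proof* Write $\mathbb B:=\mathbb B(0,1)$. There is $c_n>0$ such that, for every large integer $k$, the interior of $\mathbb B$ contains $\lfloor c_nk^n\rfloor$ disjoint closed balls of radius $2/k$. Take

$$M:=\min\{k^{2r},\lfloor c_nk^n\rfloor\}\ge2$$

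of them, with centers $a_1,\dots,a_M$. Choose distinct vectors $d_1,\dots,d_M\in k^{-2}\{0,\dots,k^2-1\}^r$.

Let $\chi_i$ be smooth, equal to one on $\mathbb B(a_i,1/k)$, and supported in $\mathbb B(a_i,2/k)$. Put $\gamma_0:=\sum_i\chi_id_i$ and $S_i(a):=a_i+a/k$. For a word $w=i_1\dots i_l$ of length $|w|=l\ge0$, put $S_w:=S_{i_1}\circ\dots\circ S_{i_l}$. Define

$$\gamma:=\sum_wk^{-2|w|}\,\gamma_0\circ S_w^{-1},\qquad A:=\bigcap_{l\ge0}\ \bigcup_{|w|=l}S_w(\mathbb B).$$

The terms with $|w|=l$ have disjoint supports. Their sum is $O(k^{-2l})$ and has derivative $O(k^{-l})$. Hence the series and its derivative converge uniformly.

The first and second derivatives of the term indexed by $w$ vanish outside

$$S_w(\mathbb B)\setminus\bigcup_iS_{wi}(\mathbb B).$$

These sets are pairwise disjoint and do not meet $A$. The second derivative of each term has the same supremum norm as that of $\gamma_0$. Thus the partial sums have uniformly bounded second derivatives, and $D\gamma$ is Lipschitz. At each point at most one term has a nonzero derivative, and that derivative has rank one. This gives (i).

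At the point of $A$ with address $i_1i_2\dots$, the value of $\gamma$ is

$$\sum_{l\ge0}k^{-2l}d_{i_{l+1}}.$$

Changing one late symbol of the address changes this value, which gives (ii).

The set $\gamma(A)$ consists of the points having a base-$k^2$ expansion with digit vectors among the $M$ vectors $k^2d_i$. If $n>2r$ and $k$ is large, all digit vectors occur, so $\gamma(A)=[0,1]^r$. If $n\le2r$, the formula for self-similar sets with the open set condition [20, Chap. 9] gives the dimension $\log M/(2\log k)$, which tends to $n/2$ as $k\to\infty$. Replacing $\gamma$ by $2\gamma-(1,\dots,1)$ gives (iii). □

We now turn this mapping into a jointly convex lower-level problem.

**Theorem 6.1** *There are lower-level problems as in Sect. 3, with $\Omega=\mathbb R^n$, $B=\mathbb R^m$, and one convex quadratic constraint, that have the following properties. In (b) and (c), $K$ is the closed unit ball.*

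(a) *Given $1\le r\le m$ and $\varepsilon>0$, there is a problem for which $E_r\supseteq[-1,1]^m$ if $n>2r$, and $E_r$ has Hausdorff dimension greater than $m-r+n/2-\varepsilon$ if $n\le2r$.*

(b) *If $n\ge3$, there is a problem with locally Lipschitz $F$ such that, for every $b\in[-1,1]^m$, (OBLPP) has a global solution and $\psi_b$ is inner semicontinuous at none of its globally optimal pairs $(x,y)$.*

(c) *If $n\ge5$ and $m\ge2$, there is a problem with convex quadratic $F$ such that, for every $b\in[-1,1]^m$, the value of (OBLPP) is $0$ and the value of (PBLPP) is $1$.*

*Proof* Take $\gamma$ and $A$ from Lemma 6.1. Let $\Lambda>0$ be a Lipschitz constant of $D\gamma$ in the operator norm, and put $\kappa:=2\Lambda$. Write $y=(\eta,\zeta)$ and $b=(b',b'')$ in $\mathbb R^r\times\mathbb R^{m-r}$. Define

$$f(x,y):=\max_{a\in\mathbb R^n}\Big\{\kappa\langle a,x\rangle-\frac\kappa2|a|^2+\langle\gamma(a),\eta\rangle\Big\}+\frac12|\zeta|^2,\qquad g(x,y):=|\eta|^2-1 .$$

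The maximum is finite and attained because $\gamma$ is bounded. It is a maximum of affine functions of $(x,\eta)$, so $f$ is jointly convex. Clearly $\Omega=\mathbb R^n$, $B=\mathbb R^m$, and

$$\psi_b(x)=\Psi_{b'}(x)\times\{b''\},$$

where $\Psi_{b'}(x)$ is a nonempty subset of the unit ball of $\mathbb R^r$.

For $|\eta|<2$, the maximized expression is strongly concave in $a$. Its unique maximizer $a(x,\eta)$ is characterized by

$$\kappa(x-a)+D\gamma(a)^\top\eta=0.\tag{6}$$

The maximization can locally be restricted to a compact set. By Danskin's theorem, $f$ is therefore differentiable for $|\eta|<2$, with

$$\nabla_\eta f(x,y)=\gamma(a(x,\eta)).\tag{7}$$

If $x\in A$, then $a=x$ solves (6) for every $\eta$. By (7), the follower's cost is then affine in $\eta$ on the unit ball, with gradient $\gamma(x)-b'$. Thus, for $x\in A$,

$$\Psi_{b'}(x)=\begin{cases}\{\eta:|\eta|\le1\},&\gamma(x)=b',\\[1mm]\big\{(b'-\gamma(x))/|b'-\gamma(x)|\big\},&\gamma(x)\ne b'.\end{cases}\tag{8}$$

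(a) By (8), $E_r\supseteq\gamma(A)\times\mathbb R^{m-r}$. The Hausdorff dimension of a product is at least the sum of the dimensions of its factors [20, Chap. 7]. The assertion follows from Lemma 6.1(iii).

(b) Take $r=1$ and $F(x,y):=\eta^2+\operatorname{dist}(x,A)^2$. Let $b\in[-1,1]^m$. Since $n>2$, there is $x\in A$ with $\gamma(x)=b'$. By (8), the optimistic value is zero, and the optimal pairs are exactly

$$(x,(0,b''))\quad\text{with }x\in A,\ \gamma(x)=b'.$$

For such an $x$, Lemma 6.1(ii) gives $x_k\to x$ in $A$ with $\gamma(x_k)\ne b'$. By (8), the response at $x_k$ has $|\eta|=1$. Hence inner semicontinuity fails at the optimal pair.

(c) Take $r=2$ and $F(x,y):=|\eta|^2$. Let $b\in[-1,1]^m$. Since $n>4$, there is $x\in A$ with $\gamma(x)=b'$. By (8), the optimistic value is zero.

We claim that $\Psi_{b'}(x)$ meets the unit circle for every $x\in\mathbb R^n$. Let $\eta\in\Psi_{b'}(x)$ with $|\eta|<1$, and put $a:=a(x,\eta)$. Optimality and (7) give $\gamma(a)=b'$.

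Since $\operatorname{rank}D\gamma(a)\le1$, there is $w\in\mathbb R^2\setminus\{0\}$ with $D\gamma(a)^\top w=0$. By (6), we have $a(x,\eta+tw)=a$ whenever $|\eta+tw|\le1$. By (7), the gradient of the follower's cost in $\eta$ vanishes along this chord. The whole chord is therefore optimal, including its endpoints on the circle.

This proves the claim. Hence $\varphi_p\equiv1$, and the pessimistic value is one. □

We close with two examples showing that the standing assumptions cannot be dropped from the positive results.

**Example 6.1** *Convexity in $y$ alone is not enough.* Consider the familiar problem with $n=m=1$, $f(x,y):=xy$, and $g(x,y):=y^2-1$. Then $\psi_b(b)=[-1,1]$, while $\psi_b(x)=\{\operatorname{sign}(b-x)\}$ for $x\ne b$. With $K=[-1,1]$ and $F(x,y):=y^2$, the optimistic value is $0$ and the pessimistic value is $1$ for every $|b|\le1$.

**Example 6.2** *Lower-level regularity is needed in Theorem 4.1.* Let $n=m=2$, $f:=0$, and

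$$g(x,y):=|y-x|+|y+x|-2 .$$

The data are jointly convex, and $\Omega=\{x:|x|<1\}$. For $|x|=1$, the follower's feasible set is the segment $[-x,x]$. Every $b\in\mathbb R^2$ is orthogonal to some unit vector $x$, and then $\psi_b(x)=[-x,x]$. So every $b$ would be exceptional if the boundary of $\Omega$ were included.

## 7 Conclusion

We have determined when two restrictions in [4] disappear for almost every linear perturbation of a jointly convex follower's cost, under the assumptions of Sect. 3. Inner semicontinuity is guaranteed exactly when the leader has at most two variables. Agreement of the optimistic and pessimistic values is guaranteed exactly when the leader has at most four variables or the follower has one. In those cases, pessimistic solutions also satisfy the optimistic optimality conditions under the same constraint qualification.

Both thresholds come from the sharp bound $\dim\psi_b(x)<n/2$. Segments of optimal responses can persist from $n=3$ on, but generically each of their points is a limit of unique responses. Discs can persist from $n=5$ on, and their interior points need not be such limits.
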